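# Block Coordinate Descent Methods with Nonlinear Nonseparable Constraints: Optimality Conditions and Sharp Rates without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Yuan and Sun proposed two block coordinate descent (BCD) methods for nonsmooth nonconvex problems with a coupling constraint. Their rate theorems assume a convex constraint set and the Luo–Tseng error bound, and they contain an additive error. We prove rates for the same methods with none of these restrictions. The main tool is a sparse descent theorem: under Robinson's constraint qualification, $m$ nonlinear equations admit an exactly feasible move in $m+1$ coordinates that recovers a fixed fraction of the decrease predicted by a full step, up to a constant cap. For semialgebraic data, the iterates consequently have finite expected length and converge almost surely. The convergence is linear in all four applications of Yuan, Yuan and Sun, apart from finitely many penalty values per instance in two of them. At those values the rate is $O(t^{-2})$, which is attained. We also show that the expected objective gap can be as large as $t^{-1/2}$ even under the error bound, so the almost sure rates cannot be replaced by rates in expectation.

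## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(x)+g(x),\quad \text{s.t. } u(x)=0,\tag{1}$$

with constraint set $\Omega\triangleq\{x: u(x)=0\}$. The following assumptions are always in force.

- **(i)** $f$ has a Lipschitz gradient, and $Q\succeq0$ satisfies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_Q^2$ on $\Omega$. Convexity of $f$ is not required.
- **(ii)** $h(x)=\sum_i h_i(x_i)$, where each $h_i$ is proper, closed and convex.
- **(iii)** $g:\mathbb R^n\to\mathbb R$ is concave.
- **(iv)** $u:\mathbb R^n\to\mathbb R^m$, with $1\le m<n$, has a Lipschitz Jacobian $J(x)$.
- **(v)** A sublevel set $\mathcal X\triangleq\{x\in\Omega:F(x)\le\varsigma\}$ is nonempty and compact, and Robinson's constraint qualification [16] holds on it:
$$0\in\operatorname{int}\big(J(x)(\operatorname{dom}h-x)\big)\qquad\text{for all }x\in\mathcal X.$$

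• **BCD with Nonseparable Constraints.** Yuan, Yuan and Sun [1] introduced the methods BCD-g and BCD-l-$k$ for Problem (1), building on coordinate descent for difference-of-convex (DC) programs [7]. They bound by $O(1/\epsilon)$ the number of iterations needed to make the mean squared step at most $\epsilon$. Their main theorem [1, Theorem 6.7] states

$$\mathbb E[F(x^t)]-F(\ddot x)\le\kappa^t\big(F(x^0)-F(\ddot x)\big)+2\epsilon\tag{2}$$

for BCD-g and any coordinate-wise stationary point $\ddot x$. It assumes that $\Omega$ is convex, that the Luo–Tseng error bound [2] holds, and that the proximal parameter is large. For a general Lipschitz $g$, that parameter must be of order $1/\epsilon$. Theorem 6.8 of [1] is the counterpart for BCD-l-$k$.

• **Existing Challenges.** Convexity of $\Omega$ excludes nonnegative sparse PCA, one of the motivating problems. The error bound is not verified in [1], and Theorem 7.2 shows that it can fail in another of those problems. Moreover, (2) does not hold as stated, even if $\ddot x$ is replaced by the limit of the iterates (Theorem 7.3).

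• **Our Contributions.**

- **(i)** Working sets of size $m+1$ suffice for $m$ general nonlinear constraints, with a quantitative descent guarantee (Theorem 5.2). This size is optimal.
- **(ii)** For semialgebraic data and every positive proximal parameter, both methods converge almost surely, with last-iterate rates and no additive error (Theorem 6.5).
- **(iii)** For the four applications, the rate is linear and the iteration complexity is $O(\log(1/\epsilon))$. The only exceptions are finitely many penalty values per instance in two applications, where the bounds are $O(t^{-2})$ and $O(\epsilon^{-1/3})$ (Corollary 7.1).
- **(iv)** The latter bounds are attained, and the linear rate cannot be stated in expectation (Theorems 7.2 and 7.3).

• **Organization.** Sections 2–4 recall the applications, earlier work and the algorithms. Section 5 treats optimality conditions, and Section 6 contains the main theorem. Section 7 returns to the applications and gives lower bounds. The proofs are in the appendix.

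• **Notations.** $\|\cdot\|$ is the Euclidean norm, $\|d\|_Q^2=d^\top Qd$, and $\|d\|_0$ counts nonzero entries. An *axis vector* is a multiple of a unit vector $e_i$. We write $\mathcal I$ for indicator functions and $\|x\|_{[s]}$ for the sum of the $s$ largest $|x_i|$. The set $\partial g(x)$ consists of all $v$ with $g(y)\le g(x)+\langle v,y-x\rangle$ for every $y$. The union $\partial g(\mathcal X)$ is bounded. "Quadratic" means a polynomial of degree at most two.

## 2 Motivating Applications

The following models are taken from [1]. In each, $m=1$, $\lambda>0$, and the feasible set is compact. We take $\mathcal X$ to be the whole feasible set.

### 2.1 Sparse Index Tracking (SIT)

$$\min_x\ \tfrac12\|Ax-y\|^2+\mathcal I_{\ge0}(x)-\lambda\|x\|_{[s]},\quad\text{s.t. }\mathbf 1^\top x=1.$$

Assumption (v) holds because $J(x)(\operatorname{dom}h-x)=[-1,\infty)$.

### 2.2 Non-negative Sparse PCA (NNSPCA)

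$$\min_x\ \tfrac12x^\top\hat Qx+\mathcal I_{\ge0}(x)+\lambda(\mathbf 1^\top x-\|x\|_{[s]}),\quad\text{s.t. }\|x\|^2=1.$$

Here $\Omega$ is nonconvex, and $J(x)(\operatorname{dom}h-x)=[-2,\infty)$.

### 2.3 DC Penalized Binary Optimization (DCPB1 and DCPB2)

With $\hat Q\succeq0$ and $|c|<n$, these models minimize, respectively,

$$p^\top x+\mathcal I_{[-1,1]}(x)-\tfrac12x^\top\hat Qx\qquad\text{and}\qquad\tfrac12\|Ax-y\|^2+\mathcal I_{[-1,1]}(x)-\lambda\|x\|,$$

subject to $\mathbf 1^\top x=c$. In both, $J(x)(\operatorname{dom}h-x)=[-n-c,\,n-c]$.

## 3 Related Work

### 3.1 Coordinate Descent with Coupling Constraints

For $m$ linear constraints, good working sets of size $m+1$ can be obtained from basic solutions of linear programs [3] or from conformal decompositions [4, 5]. Patrascu and Necoara [6] treat a smooth nonconvex $f$ with one linear constraint. They prove stationarity of cluster points and a sublinear rate for an optimality measure. Yuan [8] obtains rates under the Kurdyka–Łojasiewicz (KL) inequality for orthogonality constraints, where feasible block moves have an explicit form. We know of no earlier descent guarantee with $m+1$ coordinates for general nonlinear equations and an extended-valued $h$.

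### 3.2 Convergence of Randomized Iterates

Yang, Jiang, Liu and Yue [9] analyze randomized methods under error bound and KL conditions. The closest convergence result to ours is that of W. Yang [10], who proves almost sure finite length for a smooth function plus block-separable terms and allows the limiting value to be random. That framework includes neither coupling constraints nor a nonseparable nonsmooth term. As in [10], we apply the KL inequality at a full proximal point that the algorithm never computes. We handle $g$ through its conjugate, following Liu, Pong and Takeda [15].

### 3.3 Explicit KL Exponents

Piecewise quadratic functions have KL exponent $1/2$ [11]. On the sphere, exponent $3/4$ is known for quadratics [12] and for piecewise linear-quadratic functions [13]. Lemma 6.3 is a Lagrangian version of these facts. It also covers a subtracted Euclidean norm, and it shows that only finitely many parameter values are degenerate.

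## 4 The Block Coordinate Descent Methods

We use the two methods of [1]. Fix $\theta>0$ and $m+1\le k\le n$, and set

$$\mathcal M(x,d)\triangleq f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2_{Q+\theta I}+h(x+d)+g(x+d).$$

Let $\mathcal N(x,d)$ be the same expression with $g(x+d)$ replaced by $g(x)+\langle v(x),d\rangle$, where $v(x)\in\partial g(x)$ is a fixed selection.

> **Algorithm 1.** Start at $x^0\in\mathcal X$. For $t=0,1,\dots$:
>
> **(S1)** Draw a $k$-element set $B^t\subseteq\{1,\dots,n\}$ uniformly and independently of the past.
>
> **(S2)** Among all $d$ supported in $B^t$ with $x^t+d\in\Omega$, let $d^t$ minimize $\mathcal M(x^t,\cdot)$ for BCD-g, or $\mathcal N(x^t,\cdot)$ for BCD-l-$k$.
>
> **(S3)** Set $x^{t+1}=x^t+d^t$.

For $x+d\in\Omega$ we have $\mathcal N(x,d)\ge\mathcal M(x,d)\ge F(x+d)+\frac\theta2\|d\|^2$, with equality at $d=0$. Hence minimizers exist and the iterates stay in $\mathcal X$. Ties are broken by any fixed rule. Let $T_B(x)$ be the point obtained from $x$ with working set $B$. Then

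$$\tfrac\theta2\|T_B(x)-x\|^2\le F(x)-F(T_B(x))\le\mathcal R(x)\triangleq\max_{B'}\big[F(x)-F(T_{B'}(x))\big].\tag{3}$$

We call $x$ *$\epsilon$-stationary* if $\mathcal R(x)\le\epsilon$. By (3), this implies the mean squared step criterion of [1] with tolerance $2\epsilon/\theta$.

A supergradient $v$ is *admissible* at $x$ if $v\in\partial g(x)$ in the case of BCD-g, and if $v=v(x)$ in the case of BCD-l-$k$.

## 5 Optimality Analysis

**Definition 5.1. (Stationarity)** A point $x\in\mathcal X$ is a *coordinate-wise stationary point* (CWS-point) if $d=0$ solves the BCD-g subproblem for every working set. It is *critical* if

$$0\in\nabla f(x)+v+\partial h(x)+J(x)^\top\mathbb R^m\tag{4}$$

for some $v\in\partial g(x)$. It is *strongly critical* if (4) holds for every $v\in\partial g(x)$.

Strong criticality is the multiplier form of directional stationarity [18].

Fix a Lipschitz constant $L$ of $J$ with $L\ge\max\{1,\|Q\|+\theta\}$. For given $x$ and $v$, put

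$$\ell(d)\triangleq\langle\nabla f(x)+v,d\rangle+h(x+d)-h(x),\qquad\mathcal E(d)\triangleq\|J(x)d\|+L\|d\|^2.$$

The decrease predicted by a full step of the standard exact penalty model with weight $2\Lambda>0$ is

$$\mathcal D(x,v)\triangleq-\min_{d\in\mathbb R^n}\big[\ell(d)+2\Lambda\mathcal E(d)\big]\ge0.$$

The next theorem compares it with sparse moves that are exactly feasible.

**Theorem 5.2. (Sparse Feasible Descent, Proof in Appendix A.1)** There are constants $\Lambda\ge1$ and $\eta_0>0$ with the following property. For every $x\in\mathcal X$ and $v\in\partial g(\mathcal X)$ there is $z$ such that $\|z\|_0\le m+1$, $u(x+z)=0$, and

$$-\ell(z)-\tfrac L2\|z\|^2\ge\min\Big\{\frac{\mathcal D(x,v)}{2(m+1)n},\ \eta_0\Big\}.$$

We fix these constants from now on. If $v$ is admissible, the model used by the method is at most $F(x)+\ell(z)+\frac L2\|z\|^2$ at $z$. Choosing a working set that contains the support of $z$ gives

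$$\mathcal R(x)\ge\min\Big\{\frac{\mathcal D(x,v)}{2(m+1)n},\ \eta_0\Big\}.\tag{5}$$

**Theorem 5.3. (Optimality Hierarchy, Proof in Appendix A.2)** Within $\mathcal X$,

$$\{\text{optimal points}\}\subseteq\{\text{CWS-points}\}\subseteq\{\text{strongly critical points}\}\subseteq\{\text{critical points}\}.$$

**Remarks.** **(i)** This sharpens the hierarchy of [1, Theorem 5.6], but a constraint qualification is needed. If $u(x)=\sum_{i<n}(x_i-x_{i+1})^2$ and $k<n$, no nonzero block move is feasible. Every feasible point is then a CWS-point, whatever the objective. **(ii)** The size $m+1$ cannot be reduced. The same obstruction occurs when $k\le m$ and $u$ is linear with all $m\times m$ minors nonzero.

## 6 Convergence Analysis

We first derive an inequality between objective values and the residual $\mathcal R$. It takes the place of the error bound assumption. We then deduce the convergence rates from it.

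**Definition 6.1. (Problem Classes)** Problem (1) belongs to:

- **(SA)** if $f,h,g,u$ are semialgebraic.
- **(PQ)** if $f$ is quadratic, each $h_i$ has finitely many quadratic pieces, $g=\min_j g_j$ for finitely many concave quadratics $g_j$, and $u$ is affine.
- **(PQE)** if it is as in (PQ), except for one of the following changes, where $P$ is a matrix, $a$ is a vector and $r>0$:
  - **(a)** the last component of $u$ is $\|Px+a\|^2-r^2$;
  - **(b)** $g(x)=\min_jg_j(x)-r\|Px+a\|$.

In the last two classes, BCD-l-$k$ is understood to linearize an active piece. That is, $v(x)=\nabla g_j(x)$ for some $j$ attaining the minimum. In case (b), $v(x)=\nabla g_j(x)-P^\top w$, where $\|w\|=r$ and $Px+a=\tau w$ with $\tau\ge0$.

**Lemma 6.2. (Approximate Multipliers, Proof in Appendix B.1)** Let $x\in\mathcal X$ satisfy $\mathcal R=\mathcal R(x)<\eta_0$, and let $v$ be admissible. There are $y$, $\xi\in\partial h(y)$ and $\mu$ with $\|\mu\|\le3\Lambda$ such that

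$$\|y-x\|^2+\|u(y)\|+\|\nabla f(y)+v+\xi+J(y)^\top\mu\|^2=O(\mathcal R),$$

$$f(y)+h(y)+g(x)+\langle v,y-x\rangle+\langle\mu,u(y)\rangle=F(x)+O(\mathcal R).$$

The implied constants do not depend on $x$ or $v$.

**Lemma 6.3. (One Euclidean Term, Proof in Appendix B.2)** Let $\phi$ be quadratic, let $R\in\mathbb R$, and let

$$\Phi(z,\tau)=\phi(z)+\tfrac\tau2\big(\|Pz+a\|^2-R\big).$$

Near each critical point $\bar\omega$ of $\Phi$ we have $|\Phi-\Phi(\bar\omega)|=O(\|\nabla\Phi\|^{4/3})$. For $R$ outside a finite set that depends only on $\phi,P,a$, the exponent $4/3$ can be replaced by $2$.

**Theorem 6.4. (Value–Residual Inequality, Proof in Appendix B.3)** In each class of Definition 6.1, there are a finite set $V\subset\mathbb R$ and a constant $C_0>1$ such that

$$\operatorname{dist}(F(x),V)\le C_0\,\mathcal R(x)^\beta\qquad\text{for all }x\in\mathcal X,\tag{6}$$

with the following exponents.

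| Class | $\beta$ |
|---|---|
| (SA) | some $\beta\in(1/2,1]$ |
| (PQ) | $1$ |
| (PQE), every $r$ | $2/3$ |
| (PQE), all but finitely many $r$, other data fixed | $1$ |

We can now state the main result.

**Theorem 6.5. (Convergence Rates for BCD-g and BCD-l-$k$, Proof in Appendix B.4)** Let Problem (1) belong to one of these classes, with $\beta$ as in the table. For every $\theta>0$ and $m+1\le k\le n$, there are constants $C$ and $\kappa\in(0,1)$, independent of $x^0\in\mathcal X$, such that both methods satisfy the following.

**(i) (Finite Length)** $\mathbb E\sum_{t\ge0}\|x^{t+1}-x^t\|\le C$. In particular, $x^t$ converges almost surely to a random point $x^\infty\in\mathcal X$.

**(ii) (Convergence Rate)** Put $q^t\triangleq F(x^t)-F(x^\infty)$. Almost surely,

$$\begin{aligned}q^t&=O(\kappa^t),&\|x^t-x^\infty\|&=O(\kappa^{t/2})&&\text{if }\beta=1,\\ q^t&=O\big(t^{-\frac{\beta}{1-\beta}}\big),&\|x^t-x^\infty\|&=O\big(t^{-\frac{2\beta-1}{2-2\beta}}\big)&&\text{if }\beta<1.\end{aligned}$$

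The implied constants may depend on the trajectory.

**(iii) (Iteration Complexity)** Let $N_\epsilon$ be the total number of indices $t$ for which $x^t$ is not $\epsilon$-stationary. Put $\Gamma(\epsilon)=\log(1/\epsilon)$ if $\beta=1$, and $\Gamma(\epsilon)=\epsilon^{\beta-1}$ otherwise. For $\epsilon,\delta\in(0,\frac12]$,

$$\mathbb EN_\epsilon\le C\,\Gamma(\epsilon),\qquad\mathbb P\Big(N_\epsilon>C\big(\Gamma(\epsilon)+\log\tfrac1\delta\big)\Big)\le\delta.$$

**(iv) (Optimality of the Limit)** Almost surely $x^\infty$ is critical, and for BCD-g it is strongly critical. For BCD-g it is also a CWS-point if $u$ is affine, or if $\Omega$ is the unit sphere and $\operatorname{dom}h=\mathbb R^n_+$.

**Remarks.** **(i)** For every semialgebraic instance, part (iii) gives $o(\epsilon^{-1/2})$ in place of the $O(\epsilon^{-1})$ of [1]. It also counts all non-stationary iterates, including those that come after the first $\epsilon$-stationary one. **(ii)** The constants depend on the instance and on $\theta$ and $k$. We make no claim that their dependence on $n$ is optimal.

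The same analysis applies to data that are not semialgebraic when an error bound is available.

**Proposition 6.6. (Rates under an Error Bound, Proof in Appendix B.5)** Consider BCD-g. Suppose that $F$ takes finitely many values on the set $\mathcal X_*$ of CWS-points, and that $\operatorname{dist}(x,\mathcal X_*)=O(\max_B\|T_B(x)-x\|)$ on $\mathcal X$.

**(i)** If $g$ has a Lipschitz gradient, the conclusions of Theorem 6.5 hold with $\beta=1$.

**(ii)** For every concave $g$, we have $\mathbb EN_\epsilon=O(\epsilon^{-1/2})$, and $F(x^t)-\lim_jF(x^j)=O(1/t)$ almost surely.

## 7 Convergence Rates for Four Applications and Lower Bounds

### 7.1 The Four Applications

**Corollary 7.1. (Proof in Appendix C.1)** Run BCD-g with any $\theta>0$ and $k\ge2$ from any feasible point of a model in Section 2. The iterates converge almost surely to a CWS-point, with the following rates.

| Model | Penalty values | $q^t$ | Distance to $x^\infty$ | $\mathbb EN_\epsilon$ |
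|---|---|---|---|---|
| SIT, DCPB1 | all | linear | linear | $O(\log\frac1\epsilon)$ |
| NNSPCA, DCPB2 | all but finitely many | linear | linear | $O(\log\frac1\epsilon)$ |
| NNSPCA, DCPB2 | all | $O(t^{-2})$ | $O(t^{-1/2})$ | $O(\epsilon^{-1/3})$ |

The exceptional values of $\lambda$ depend only on the other problem data. BCD-l-$k$ converges to a critical point at the same rates.

### 7.2 DC Penalized Binary Optimization: A Matching Lower Bound

**Theorem 7.2. (Sharpness, Proof in Appendix C.2)** Consider DCPB2 with $n\ge2$, $A=I$, $y=0$, $c=1$ and $\lambda=n^{-1/2}$. Its only critical point is $\bar x=\mathbf 1/n$. Let $\theta>0$, and let $x^0\ne\bar x$ be feasible and sufficiently close to $\bar x$. There is $c_0>0$ such that, for both methods, every sequence of working sets, all $t\ge1$ and all small $\epsilon$,

$$F(x^t)-F(\bar x)\ge c_0t^{-2},\qquad\|x^t-\bar x\|\ge c_0t^{-1/2},\qquad N_\epsilon\ge c_0\epsilon^{-1/3}.$$

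The Luo–Tseng error bound fails on this instance.

**Remarks.** All three bounds in the last row of Corollary 7.1 are therefore sharp for DCPB2, and $\beta=2/3$ is sharp for (PQE). We do not know whether NNSPCA attains these bounds.

### 7.3 A Quadratic Program: Slow Convergence in Expectation

**Theorem 7.3. (Proof in Appendix C.3)** Let $n=4$, $k=2$, $\theta>4$, and

$$f=\tfrac12(x_1+x_3)^2+\tfrac12(x_2-x_3)^2,\quad h=\mathcal I_{[0,1]^4},\quad g=-2x_3^2,\quad u=x_3-x_4,$$

with $Q=\nabla^2f$. This problem is in (PQ) and satisfies the Luo–Tseng error bound. Nevertheless, BCD-g started at $(1,1,0,0)$ satisfies

$$\mathbb E[F(x^t)-F(x^\infty)]\ge c_0t^{-1/2}$$

for some $c_0>0$ and all $t\ge1$.

**Remarks.** This example meets the hypotheses of [1, Theorem 6.7], with nonconvexity parameters $\rho=4$ and $\epsilon=0$. Thus (2) fails both for the global minimizer and for $\ddot x=x^\infty$. Almost every trajectory still converges linearly, but the time it spends approaching a saddle point before leaving has a heavy tail. Parts (i) and (iii) of Theorem 6.5 hold in expectation despite this delay.

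## 8 Conclusion

Under Robinson's constraint qualification, $m+1$ coordinates suffice for feasible descent with $m$ nonlinear equations. For semialgebraic data this yields convergence of the full BCD sequence, without assuming an error bound or a convex constraint set. For the applications of [1], convergence is almost surely linear apart from finitely many penalty values per instance, and the worst case over these applications is exactly of order $t^{-2}$.

# Appendix

## A Proofs of Results in Section 5

### A.1 Proof of Theorem 5.2

The function $\ell$ is convex and separable, and $\ell(0)=0$. We need two lemmas.

**Lemma A.1.** There are $\sigma\in(0,1]$ and $H\ge0$ with the following property. For every $x\in\mathcal X$ and $v\in\partial g(\mathcal X)$ there is a finite set $\mathcal W$ of axis vectors such that $\|w\|\le1$ and $\ell(w)\le H$ for all $w\in\mathcal W$, and $\operatorname{conv}(J(x)\mathcal W)$ contains the ball $\{b:\|b\|\le\sigma\}$.

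*Proof.* Fix $\bar x\in\mathcal X$. By (v) and convexity of $\operatorname{dom}h$, there are $\rho>0$ and a set $Y\subset\operatorname{dom}h$ of $2m$ points within distance $1/2$ of $\bar x$ such that

$$J(\bar x)(Y-\bar x)=\{\pm\rho e_1,\dots,\pm\rho e_m\}.$$

For $x$ near $\bar x$, every $y\in Y$ satisfies $\|y-x\|\le1$, and every unit vector $a\in\mathbb R^m$ satisfies $\max_{y\in Y}\langle a,J(x)(y-x)\rangle\ge\rho/(2\sqrt m)$.

Let $\mathcal W=\{(y_i-x_i)e_i:y\in Y,\ i\le n\}$. Then $\max_{w\in\mathcal W}\langle a,J(x)w\rangle\ge\rho/(2n\sqrt m)$ for every unit vector $a$. Hence $\operatorname{conv}(J(x)\mathcal W)$ contains the ball of that radius.

The values $\ell(w)$ are bounded above uniformly near $\bar x$, because $Y$ is finite, $\nabla f(x)+v$ is bounded, and each $h_i$ is bounded below on bounded sets. Finitely many such neighborhoods cover $\mathcal X$. ∎

The second lemma is a classical fact of parametric linear programming; see [17]. We include a proof.

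**Lemma A.2.** Let $a_1,\dots,a_N\in\mathbb R^m$ and $c\in\mathbb R^N$. For $b\in\operatorname{conv}\{a_j\}$, let $\Pi(b)$ be the set of probability vectors $\pi$ with $\sum_j\pi_ja_j=b$. There is a continuous map $b\mapsto\pi(b)$ such that $\pi(b)$ minimizes $\langle c,\cdot\rangle$ on $\Pi(b)$ and $\|\pi(b)\|_0\le m+1$.

*Proof.* Let $\pi(b)$ minimize $(\langle c,\pi\rangle,\pi_1,\dots,\pi_N)$ lexicographically on $\Pi(b)$. It is a vertex of $\Pi(b)$, so it has at most $m+1$ nonzero entries.

Let $\pi'\in\Pi(b')$ have its support inside that of $\pi(b)$. We claim that $\pi'=\pi(b')$. Otherwise, for small $\varepsilon>0$, the vector $\pi(b)+\varepsilon(\pi(b')-\pi')$ would belong to $\Pi(b)$ and precede $\pi(b)$ in the lexicographic order.

The image of $\pi(\cdot)$ is therefore a union of closed faces of the simplex, and so is compact. On this image, $\pi\mapsto\sum_j\pi_ja_j$ is a continuous bijection onto $\operatorname{conv}\{a_j\}$. Its inverse $\pi(\cdot)$ is continuous. ∎

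*Proof of Theorem 5.2.* Write $J=J(x)$ and $\mathcal D=\mathcal D(x,v)$, and set

$$\nu=m+1,\qquad\Lambda=\nu\Big(1+\frac{2H}\sigma\Big),\qquad\eta_0=\frac{\sigma^2}{8L}.$$

If $\mathcal D=0$, take $z=0$. Suppose that $\mathcal D>0$.

**Step 1: a sparse direction.** This step adapts the argument for linear constraints in [3]. Let $d^*$ minimize the strongly convex function $\ell+2\Lambda\mathcal E$. Apply Lemma A.2 with

$$a_i=d_i^*Je_i,\qquad c_i=\ell(d_i^*e_i)+2\Lambda L(d_i^*)^2,\qquad b=Jd^*/n.$$

The uniform weights belong to $\Pi(b)$. The vector $d=\sum_i\pi_i(b)d_i^*e_i$ satisfies $\|d\|_0\le\nu$ and $Jd=Jd^*/n$. By convexity and separability,

$$\ell(d)+2\Lambda L\|d\|^2\le\sum_i\pi_i(b)c_i\le\tfrac1n\big(\ell(d^*)+2\Lambda L\|d^*\|^2\big).$$

Thus $\ell(d)+2\Lambda\mathcal E(d)\le-\mathcal D/n$.

If $\mathcal E(d)>2\eta_0$, scale $d$ down until $\mathcal E(d)=2\eta_0$. By convexity, $\ell(d)+2\Lambda\mathcal E(d)\le0$ still holds. In both cases, with $E\triangleq\mathcal E(d)$,

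$$0<E\le2\eta_0,\qquad\ell(d)+\Lambda E\le-\min\{\mathcal D/n,\ 2\Lambda\eta_0\}.\tag{7}$$

**Step 2: a continuous family of sparse moves.** Put $\tau=2E/\sigma$. Then $\tau\le\sigma/(2L)\le1$ and $L\tau^2\le\tau\sigma/2=E$. Choose an index set $S$ of size $\nu$ that contains the support of $d$. List the axis vectors $d_ie_i$ for $i\in S$ and $\tau w$ for $w\in\mathcal W$ as $z_1,\dots,z_N$. Each satisfies $L\|z_j\|^2\le E$, and $\ell(\tau w)\le\tau H$.

Let $\|b\|\le E/2$. Since $\|Jd\|\le E$, the vector $b'=\frac2\tau\big(b-\frac{Jd}{2\nu}\big)$ has norm at most $\sigma$. By Lemma A.1, $b'=\sum_w\alpha_wJw$ for a probability vector $\alpha$.

Give weight $1/(2\nu)$ to each $d_ie_i$ and weight $\alpha_w/2$ to each $\tau w$. With these weights, the mean of $Jz_j$ is $b$, and the mean of $\ell(z_j)$ is at most $\ell(d)/(2\nu)+EH/\sigma$.

Now apply Lemma A.2 with $a_j=Jz_j$ and $c_j=\ell(z_j)$. The map $z(b)=\sum_j\pi_j(b)z_j$ is continuous on the ball $\|b\|\le E/2$. Convexity gives

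$$\|z(b)\|_0\le\nu,\qquad Jz(b)=b,\qquad L\|z(b)\|^2\le E,\qquad\ell(z(b))\le\frac{\ell(d)}{2\nu}+\frac{EH}\sigma.$$

**Step 3: exact feasibility.** Since $u(x)=0$,

$$\|b-u(x+z(b))\|=\|Jz(b)-u(x+z(b))\|\le\tfrac L2\|z(b)\|^2\le E/2.$$

So the continuous map $b\mapsto b-u(x+z(b))$ sends the ball into itself. By Brouwer's theorem it has a fixed point $b$, and $z=z(b)$ satisfies $u(x+z)=0$. Finally,

$$\ell(z)+\tfrac L2\|z\|^2\le\frac{\ell(d)}{2\nu}+E\Big(\frac H\sigma+\frac12\Big)=\frac{\ell(d)+\Lambda E}{2\nu}.$$

The theorem follows from (7) and $\Lambda\ge\nu$. ∎

### A.2 Proof of Theorem 5.3

The first inclusion follows from $\mathcal M(x,d)\ge F(x+d)$, and the last from $\partial g(x)\neq\emptyset$.

Let $x$ be a CWS-point, let $v\in\partial g(x)$, and take $z$ from Theorem 5.2. Then

$$F(x)\le\mathcal M(x,z)\le F(x)+\ell(z)+\tfrac L2\|z\|^2,$$

which forces $\mathcal D(x,v)=0$. Hence $0$ minimizes $\ell+2\Lambda\mathcal E$. Since $\partial\mathcal E(0)=\{J(x)^\top\mu:\|\mu\|\le1\}$, the convex sum rule gives (4). ∎

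## B Proofs of Results in Section 6

### B.1 Proof of Lemma 6.2

By (5), $\mathcal D=\mathcal D(x,v)\le2(m+1)n\mathcal R$. Let $d$ minimize $\ell+3\Lambda\mathcal E$, and put $y=x+d$. We have

$$\ell(d)+3\Lambda\mathcal E(d)\le0,\qquad\ell(d)+2\Lambda\mathcal E(d)\ge-\mathcal D.$$

Therefore $\Lambda\mathcal E(d)\le\mathcal D$ and $|\ell(d)|\le3\mathcal D$. Both $\|d\|^2$ and $\|u(y)\|$ are at most $\mathcal E(d)$.

Optimality of $d$ gives $\xi\in\partial h(y)$ and $\mu$ with $\|\mu\|\le3\Lambda$ such that

$$\nabla f(x)+v+\xi+J(x)^\top\mu+6\Lambda Ld=0.$$

The first estimate now follows from the Lipschitz continuity of $\nabla f$ and $J$. The left side of the second estimate equals $F(x)+\ell(d)+O(\|d\|^2+\|u(y)\|)$. ∎

### B.2 Proof of Lemma 6.3

**Step 1: reduction to a diagonal form.** The claimed estimates are preserved by smooth changes of coordinates. They are also preserved by adding unused variables, or by adding a nondegenerate quadratic form in new variables.

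After an affine change of coordinates and a constant shift of $R$, we may write $z=(y,w)$ and $\Phi=\phi(y,w)+\frac\tau2(\|w\|^2-R)$. We remove the $y$ variables one at a time.

Suppose that the Hessian of $\phi$ in $y$ is nonzero. Change the $y$ coordinates so that $y_1^2$ has a nonzero coefficient, and complete the square. This splits off a nondegenerate square and removes $y_1$.

Otherwise $y_1$ occurs only in a term $y_1\alpha(w)$ with $\alpha$ affine. If $\alpha$ is constant, then either $y_1$ is unused or there are no critical points. If $\alpha$ is not constant, rotate $w$ so that $\alpha(w)=c(w_1-c')$ with $c\ne0$. Then

$$\Phi=\Phi|_{w_1=c'}+(w_1-c')\zeta,\qquad\zeta=cy_1+(\text{a polynomial not involving }y_1).$$

Use $\zeta$ as a coordinate in place of $y_1$. This splits off the nondegenerate form $(w_1-c')\zeta$. The remainder involves neither $y_1$ nor $w_1$, and it has the original form with $R-c'^2$ in place of $R$.

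Neither the reduced quadratic nor the shifts of $R$ depend on $R$. After a final rotation and the removal of an additive constant, it suffices to treat

$$\Phi(w,\tau)=\sum_i\Big(\tfrac12(\gamma_i+\tau)w_i^2+b_iw_i\Big)-\tfrac12\tau R.$$

**Step 2: local estimates.** Define

$$\psi(\tau)=\sum_{b_i\ne0}\frac{b_i^2}{(\gamma_i+\tau)^2},\qquad W(\tau)=-\sum_{b_i\ne0}\frac{b_i^2}{2(\gamma_i+\tau)}-\frac{\tau R}2,$$

so that $W'=(\psi-R)/2$. Let $\bar\omega=(\bar w,\bar\tau)$ be critical, and let $I=\{i:\gamma_i+\bar\tau=0\}$. Then $b_i=0$ for $i\in I$, so $W$ is smooth near $\bar\tau$.

Put $s=\tau-\bar\tau$ and $\eta=\|\nabla\Phi(w,\tau)\|$. For $i\notin I$, put $\zeta_i=w_i+b_i/(\gamma_i+\tau)$. Then

$$\Phi=\tfrac12\sum_{i\notin I}(\gamma_i+\tau)\zeta_i^2+\tfrac12s\|w_I\|^2+W(\tau),\qquad\Phi(\bar\omega)=W(\bar\tau).\tag{8}$$

The partial derivatives of $\Phi$ are $(\gamma_i+\tau)\zeta_i$ for $i\notin I$, $sw_i$ for $i\in I$, and $\frac12(\|w\|^2-R)$ for $\tau$. Hence, near $\bar\omega$,

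$$\zeta_i=O(\eta),\qquad|s|\,\|w_I\|\le\eta,\qquad\tfrac12\|w_I\|^2+W'(\tau)=O(\eta).\tag{9}$$

Substitution in (8) gives

$$\Phi-\Phi(\bar\omega)=W(\tau)-W(\bar\tau)-sW'(\tau)+O(\eta^2+|s|\eta).\tag{10}$$

*Case 1: $W'(\bar\tau)\ne0$.* Evaluating (9) at $\bar\omega$ shows that $\bar w_I\ne0$. So $s=O(\eta)$, and (10) is $O(\eta^2)$.

*Case 2: $W'(\bar\tau)=0$, $W''(\bar\tau)\ne0$ and $I=\emptyset$.* The last relation in (9) gives $s=O(\eta)$, and again (10) is $O(\eta^2)$.

In every other case $R=\psi(\bar\tau)$, and either $\psi'(\bar\tau)=0$ or $\bar\tau=-\gamma_i$ for some $i$. A rational function has finitely many critical values, so only finitely many $R$ are possible. This proves the second assertion of the lemma.

*Case 3: $W'(\bar\tau)=0$ and all $b_i=0$.* Then $W\equiv0$ and $\|w_I\|^2=O(\eta)$. By (8) and (9), $\Phi-\Phi(\bar\omega)=O(\eta^2+\eta\|w_I\|)=O(\eta^{3/2})$.

*Case 4: $W'(\bar\tau)=0$ and some $b_i\neq0$.* Then $\psi''>0$, so $W'$ vanishes at $\bar\tau$ to order $j\in\{1,2\}$. By (9), $|s|^j=O(\|w_I\|^2+\eta)$. Multiplying by $s^2$ gives

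$$|s|^{j+2}=O(\eta^2+\eta s^2).$$

At each point, therefore, either $|s|^{j+2}=O(\eta^2)$ or $|s|^j=O(\eta)$. Since $j\le2$, both alternatives give $|s|=O(\eta^{2/(j+2)})$. Then (10) is $O(|s|^{j+1}+|s|\eta+\eta^2)=O(\eta^{4/3})$. ∎

### B.3 Proof of Theorem 6.4

We use the semialgebraic case of [14, Corollary 9 and Theorem 14].

> Let $\Phi$ be proper, lower semicontinuous and semialgebraic, with limiting subdifferential $\partial\Phi$. Then $\Phi$ has finitely many critical values. For every bounded set $Z$ there are $\beta\in(1/2,1]$ and $C,\eta>0$ such that $|\Phi(\omega)-c|\le C\operatorname{dist}(0,\partial\Phi(\omega))^{2\beta}$ whenever $c$ is a critical value, $\omega\in Z$ and $|\Phi(\omega)-c|\le\eta$.

For each class we construct a finite family of semialgebraic functions $\Phi$, each the sum of a $C^1$ function and a closed convex function. For every $x\in\mathcal X$ with $\mathcal R(x)<\eta_0$, some member $\Phi$ and some $\omega$ in a fixed bounded set will satisfy

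$$\Phi(\omega)=F(x)+O(\mathcal R(x)),\qquad\operatorname{dist}(0,\partial\Phi(\omega))^2=O(\mathcal R(x)).\tag{11}$$

Below, $y,\xi,\mu$ are given by Lemma 6.2.

**Class (SA).** Let $G(v)=\sup_z[g(z)-\langle v,z\rangle]$. This function is closed, convex and semialgebraic. For $v\in\partial g(x)$ we have $G(v)=g(x)-\langle v,x\rangle$ and $-x\in\partial G(v)$. Set

$$\Phi(y,v,\mu)=f(y)+h(y)+\langle v,y\rangle+G(v)+\langle\mu,u(y)\rangle.$$

At $\omega=(y,v,\mu)$, one subgradient is $\big(\nabla f(y)+\xi+v+J(y)^\top\mu,\ y-x,\ u(y)\big)$. Lemma 6.2 gives (11), and the quoted theorem supplies $\beta$.

**Classes (PQ) and (PQE)(a).** Partition $\operatorname{dom}h$ into finitely many cells, each a product of points and open intervals on which $h$ is quadratic. For each cell and each $j$, let $\phi$ be the quadratic on the affine hull $\mathcal A$ of the cell that agrees with $f+h+g_j$ on the cell. Set

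$$\Phi(y,\mu)=\phi(y)+\langle\mu,u(y)\rangle\qquad\text{on }\mathcal A\times\mathbb R^m.$$

Given $x$, take an admissible $v=\nabla g_j(x)$ with $j$ active, and take the cell that contains $y$. In the free coordinates of that cell, $\xi_i=h_i'(y_i)$. Also,

$$g_j(y)=g_j(x)+\langle\nabla g_j(x),y-x\rangle+O(\|y-x\|^2),\qquad\nabla g_j(y)=\nabla g_j(x)+O(\|y-x\|).$$

So (11) follows from Lemma 6.2.

In (PQ), $\Phi$ is quadratic, and diagonalization gives $|\Phi-\Phi(\bar\omega)|=O(\|\nabla\Phi\|^2)$ for any critical point $\bar\omega$. In (PQE)(a), Lemma 6.3 applies with $z=(y,\mu_1,\dots,\mu_{m-1})$, $\tau=2\mu_m$ and $R=r^2$.

**Class (PQE)(b).** With $\phi$ as above, set

$$\Phi(y,\mu,w,\tau)=\phi(y)+\langle\mu,u(y)\rangle-\langle w,Py+a\rangle+\tfrac\tau2(\|w\|^2-r^2).$$

Take an admissible $v=\nabla g_j(x)-P^\top w$ with $\|w\|=r$ and $Px+a=\tau w$, $\tau\ge0$. Then $\nabla_w\Phi=P(x-y)$ and $\partial_\tau\Phi=0$. Moreover,

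$$\langle w,Py+a\rangle=r\|Px+a\|+\langle P^\top w,y-x\rangle.$$

So (11) follows as before. Lemma 6.3 applies with $z=(y,\mu,w)$ and $R=r^2$.

In both (PQE) cases, $r$ enters $\Phi$ only through $R$. Since the family is finite, only finitely many values of $r$ are exceptional.

**Conclusion.** Let $V$ be the finite set of all critical values of the family. It is nonempty, because (11) applied at a global minimizer produces a critical point.

Suppose that (6) fails for every $C_0$. Then there are $x^{(i)}\in\mathcal X$ with $\operatorname{dist}(F(x^{(i)}),V)>i\,\mathcal R_i^\beta$, where $\mathcal R_i=\mathcal R(x^{(i)})$. Since $F$ is bounded on $\mathcal X$, we have $\mathcal R_i\to0$. Pass to a subsequence along which $\Phi$ is fixed and $\omega_i\to\bar\omega$.

By (11), the convex part of $\Phi$ has a convergent sequence of subgradients at the points $\omega_i$. The subgradient inequality and lower semicontinuity give $\Phi(\omega_i)\to\Phi(\bar\omega)$ and $0\in\partial\Phi(\bar\omega)$. Thus $\Phi(\bar\omega)\in V$.

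In each class, the local inequality with exponent $2\beta$ now applies for large $i$. Together with (11), it gives

$$|F(x^{(i)})-\Phi(\bar\omega)|=O(\mathcal R_i+\mathcal R_i^\beta)=O(\mathcal R_i^\beta).$$

This contradicts the choice of $x^{(i)}$. ∎

### B.4 Proof of Theorem 6.5

The problem class is used only through (6). Write $F_t=F(x^t)$, $\mathcal R_t=\mathcal R(x^t)$, $\bar{\mathcal R}=\sup_{\mathcal X}\mathcal R<\infty$ and $p=1/\binom nk$.

For each $x$, designate one working set that attains $\mathcal R(x)$. Call iteration $t$ *good* if it draws the set designated for $x^t$. Conditionally on the past, this has probability exactly $p$. At a good iteration, $F_t-F_{t+1}=\mathcal R_t$.

For $0<s\le\bar{\mathcal R}$, let $\mathcal T_s=\{t:s<\mathcal R_t\le2s\}$. At the good iterations in $\mathcal T_s$, the values $F_t$ are more than $s$ apart. By (6), they all lie within $C_0(2s)^\beta$ of $V$. Hence, on every trajectory,

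$$\#\{t\in\mathcal T_s:t\text{ is good}\}\le|V|\Big(1+\frac{2C_0(2s)^\beta}{s}\Big)\le C_1s^{\beta-1}.\tag{12}$$

Whether $t\in\mathcal T_s$ is determined before $B^t$ is drawn. Taking expectations in (12) therefore gives $\mathbb E|\mathcal T_s|\le C_1s^{\beta-1}/p$.

**Part (i).** By (3), each step with $t\in\mathcal T_s$ has length at most $2\sqrt{s/\theta}$, and steps with $\mathcal R_t=0$ have length zero. Summing over $s=2^{-j}\bar{\mathcal R}$, $j\ge1$, gives

$$\mathbb E\sum_t\|x^{t+1}-x^t\|\le\frac{2C_1}{p\sqrt\theta}\sum_{j\ge1}(2^{-j}\bar{\mathcal R})^{\beta-1/2}.$$

The series converges because $\beta>1/2$.

**Part (iii).** Sum (12) over the values $s=2^j\epsilon\le\bar{\mathcal R}$ with $j\ge0$. On every trajectory, at most $C_2\Gamma(\epsilon)$ iterations with $\mathcal R_t>\epsilon$ are good. Hence $\mathbb EN_\epsilon\le C_2\Gamma(\epsilon)/p$.

At the successive times with $\mathcal R_t>\epsilon$, record whether the iteration is good. If this sequence ends, extend it by independent Bernoulli$(p)$ variables. The result is an i.i.d. Bernoulli$(p)$ sequence. If $N_\epsilon\ge T$, its first $T$ terms sum to at most $C_2\Gamma(\epsilon)$. When $pT\ge2C_2\Gamma(\epsilon)$, Chernoff's bound shows that this has probability at most $e^{-pT/8}$. The tail estimate follows.

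**Part (ii).** By (iii), $\mathcal R_t\to0$ almost surely. So $F_t$ decreases to some $F_\infty\in V$, and $F_t-F_\infty=\operatorname{dist}(F_t,V)$ for large $t$. A closed convex function of one variable is continuous relative to its domain. Thus $F$ is continuous on $\mathcal X$, and $F_\infty=F(x^\infty)$.

The sequence $q^t$ is nonincreasing. By (6), at every sufficiently late good iteration,

$$q^{t+1}\le q^t-c\,(q^t)^{1/\beta},\qquad c=C_0^{-1/\beta}\in(0,1).$$

By the strong law of large numbers, at least $pt/2$ such iterations precede time $t$ once $t$ is large. If some $q^t$ is zero, the iterates are constant from then on by (3). So assume that all $q^t$ are positive.

If $\beta=1$, then $q^t=O(\kappa^t)$ with $\kappa=(1-c)^{p/2}$. Summing $\|x^{j+1}-x^j\|\le\sqrt{2q^j/\theta}$ over $j\ge t$ bounds the distance to the limit.

If $\beta<1$, put $\alpha=1/\beta-1$. By convexity of $s\mapsto s^{-\alpha}$, each late good iteration increases $(q^t)^{-\alpha}$ by at least $\alpha c$. Hence $q^t=O(t^{-1/\alpha})$. By (3) and the Cauchy–Schwarz inequality,

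$$\sum_{j=t}^{2t-1}\|x^{j+1}-x^j\|\le\sqrt{2tq^t/\theta}=O\big(t^{-\frac{2\beta-1}{2-2\beta}}\big).$$

Adding these bounds for $t,2t,4t,\dots$ proves the claim.

**Part (iv).** Substituting $d=y-x$ expresses $\mathcal D(x,v)$ as a supremum, over $y\in\operatorname{dom}h$, of functions that are continuous in $(x,v)$ for $x\in\mathcal X$. So $\mathcal D$ is lower semicontinuous. Choose admissible $v^t$ at $x^t$. By (5), $\mathcal D(x^t,v^t)\to0$. Any cluster point $v$ of the bounded sequence $v^t$ lies in $\partial g(x^\infty)$ and satisfies $\mathcal D(x^\infty,v)=0$. As in Appendix A.2, this gives (4).

Now consider BCD-g, and take any $v\in\partial g(x^\infty)$. For every $z$,

$$g(x^t+z)\le g(x^t)+\langle v,z\rangle+\varepsilon_t,\qquad\varepsilon_t=g(x^\infty)+\langle v,x^t-x^\infty\rangle-g(x^t)\to0.$$

Theorem 5.2 applies to $(x^t,v)$ because $v\in\partial g(\mathcal X)$. It yields (5) with $\mathcal R_t+\varepsilon_t$ on the left. Hence $\mathcal D(x^\infty,v)=0$, and $x^\infty$ is strongly critical.

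Finally, suppose that $x^\infty$ is not a CWS-point. Then $\mathcal M(x^\infty,d)<F(x^\infty)$ for some feasible move $d$ supported in a working set $B$. It suffices to find feasible moves $z^t$ at $x^t$, supported in $B$, with $\lim_t\mathcal M(x^t,z^t)<F(x^\infty)$, since this contradicts $\mathcal R_t\to0$.

If $u$ is affine, take $z^t=(1-\varepsilon)d$, with $\varepsilon>0$ small enough to preserve the strict inequality at $x^\infty$. Each moved coordinate $x_i^\infty+(1-\varepsilon)d_i$ is interior to $\operatorname{dom}h_i$. Hence $\mathcal M(x^t,z^t)\to\mathcal M(x^\infty,(1-\varepsilon)d)$.

On the nonnegative unit sphere, $d\ne0$ forces $x_B^\infty\ne0$. Define $z^t$ by

$$(x^t+z^t)_B=\frac{\|x_B^t\|}{\|x_B^\infty\|}\,(x^\infty+d)_B.$$

These moves are feasible and tend to $d$, so $\mathcal M(x^t,z^t)\to\mathcal M(x^\infty,d)$. ∎

### B.5 Proof of Proposition 6.6

We verify (6) with $V=F(\mathcal X_*)$. If $\mathcal R(x)=0$, then $x\in\mathcal X_*$. If $\mathcal R(x)\ge\eta_0$, boundedness of $F$ suffices. Otherwise, the error bound and (3) give $\ddot x\in\mathcal X_*$ with $\|x-\ddot x\|^2=O(\mathcal R(x))$.

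Let $x',x''\in\mathcal X$, $d=x''-x'$ and $v\in\partial g(x')$. Since both points are feasible, $\|J(x')d\|\le\frac L2\|d\|^2$. The definition of $\mathcal D$ then gives

$$F(x')-F(x'')\le\mathcal D(x',v)+O(\|d\|^2)+\big[g(x')+\langle v,d\rangle-g(x'')\big].$$

The bracket is always $O(\|d\|)$, and it is $O(\|d\|^2)$ when $\nabla g$ is Lipschitz.

Apply this inequality to $(x,\ddot x)$ and to $(\ddot x,x)$. At $x$ we have $\mathcal D=O(\mathcal R(x))$ by (5), and at $\ddot x$ we have $\mathcal D=0$ by Appendix A.2. This proves (6) with $\beta=1$ in case (i) and with $\beta=1/2$ in case (ii). The bounds on $N_\epsilon$ and on $F_t-F_\infty$ in Appendix B.4 do not use $\beta>1/2$, so both conclusions follow. ∎

## C Proofs of Results in Section 7

### C.1 Proof of Corollary 7.1

The function $-\lambda\|x\|_{[s]}$ is a minimum of finitely many linear functions. Thus SIT and DCPB1 are in (PQ), NNSPCA is in (PQE)(a), and DCPB2 is in (PQE)(b) with $r=\lambda$.

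For NNSPCA, substitute $x=\lambda x'$ and divide the objective by $\lambda^2$. This gives the same model with penalty $1$ on the sphere of radius $r=1/\lambda$. The substitution maps Algorithm 1 to itself, with $Q$ and $\theta$ unchanged. So (6) holds with $\beta=1$ for all but finitely many $\lambda$. Now apply Theorem 6.5. ∎

### C.2 Proof of Theorem 7.2

On $\Omega$, write $x=\bar x+z$ with $z\perp\mathbf 1$. Then $\|x\|^2=\lambda^2+\|z\|^2$, and on the feasible set

$$q(x)\triangleq F(x)-F(\bar x)=\tfrac12(\|x\|-\lambda)^2.$$

The right side is smooth and convex on $\Omega$, with unique minimizer $\bar x$. Hence $\bar x$ is the only critical point. The gradient along $\Omega$ is $G(x)=(\|x\|-\lambda)z/\|x\|$, and

$$\|G(x)\|^2=\frac{(\|x\|-\lambda)^3(\|x\|+\lambda)}{\|x\|^2}\le\frac2\lambda\big(2q(x)\big)^{3/2}.$$

Write $q_t=q(x^t)$. By (3) and convexity,

$$\tfrac\theta2\|d^t\|^2\le q_t-q_{t+1}\le\|G(x^t)\|\,\|d^t\|.$$

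So $\|d^t\|\le2\|G(x^t)\|/\theta$, and $q_t-q_{t+1}\le Kq_t^{3/2}$ for a constant $K$.

Take $x^0$ close enough to $\bar x$ that $K\sqrt{q_0}\le\frac12$. Since $(1-s)^{-1/2}\le1+s$ on $[0,\frac12]$, we get $q_{t+1}^{-1/2}\le q_t^{-1/2}+K$. Therefore

$$q_t\ge(q_0^{-1/2}+Kt)^{-2}.$$

The distance bound follows from $\|z\|^2\ge2\lambda\sqrt{2q(x)}$.

Since $\mathcal R(\bar x)=0$, we have $F(\bar x)\in V$. For small $q_0$, it follows that $\operatorname{dist}(F(x^t),V)=q_t$ for all $t$. Then (6) gives $\mathcal R(x^t)\ge(q_t/C_0)^{3/2}$, which is at least a constant times $t^{-3}$. This proves the bound on $N_\epsilon$.

Every block step from $x$ has length $O(\|G(x)\|)=O(\|x-\bar x\|^3)$, so the error bound fails. ∎

### C.3 Proof of Theorem 7.3

On the feasible set,

$$F=\tfrac12x_1^2+\tfrac12x_2^2+x_3(x_1-x_2)-x_3^2.$$

Stationarity in $x_1$ forces $x_1=0$, and stationarity in $x_2$ forces $x_2=x_3$. The derivative along $e_3+e_4$ is then $-3x_3$. So the critical points are $0$ and $(0,1,1,1)$, with values $0$ and $-3/2$.

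Let $[\cdot]$ denote projection onto $[0,1]$. Since $\mathcal M(x,d)=F(x+d)+\frac\theta2\|d\|^2$, the updates are

$$x_1\leftarrow\Big[\frac{\theta x_1-x_3}{1+\theta}\Big]\ \text{ if }1\in B,\qquad x_2\leftarrow\Big[\frac{\theta x_2+x_3}{1+\theta}\Big]\ \text{ if }2\in B,$$

$$x_3=x_4\leftarrow\Big[\frac{2\theta x_3+x_2-x_1}{2\theta-2}\Big]\ \text{ if }B=\{3,4\}.$$

**The error bound.** The map $x\mapsto(T_B(x)-x)_B$ is affine on each of finitely many polytopes that cover the feasible set. Its zeros are the CWS-points. On a polytope that contains a zero, Hoffman's theorem [19] bounds the distance to its zeros by a constant times the norm of the map. On the other polytopes, that norm is bounded away from zero. Hence the Luo–Tseng bound holds.

**The waiting time.** Put $\alpha=\theta/(1+\theta)$ and

$$S_t=\#\{j<t:2\in B^j\}-\#\{j<t:1\in B^j\}.$$

This is a random walk with increments uniform on $\{-1,0,1\}$. Let $T$ be the first time it reaches $-1$. The update formulas show by induction that, for $t\le T$,

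$$x_3^t=0,\qquad x_1^t,\,x_2^t>0,\qquad x_2^t/x_1^t=\alpha^{S_t}.$$

In particular, $F(x^t)>0$ on $\{T>t\}$. By recurrence, $T<\infty$ almost surely. The reflection principle and the local central limit theorem give, for some $c_1>0$,

$$\mathbb P(T>t)=\mathbb P(S_t\in\{0,1\})\ge c_1t^{-1/2}.$$

**The escape.** We have $x^T=(\alpha b,b,0,0)$ for some $b\in(0,1]$. Let $j_0=\lceil2\theta(1+\theta)\rceil$. With probability $6^{-j_0}$, independently of the past, the next $j_0$ working sets all equal $\{3,4\}$.

Each of these steps raises $x_3$ by at least $(1-\alpha)b/(2\theta)$, unless $x_3$ reaches $1$. After them, $x_3\ge b$ and

$$F\le\tfrac12(\alpha^2+1)b^2-b^2<0.$$

By Theorem 6.5 the limit is critical, so on this event $F(x^\infty)=-3/2$. Since $F(x^t)\ge F(x^\infty)$ almost surely,

$$\mathbb E[F(x^t)-F(x^\infty)]\ge\tfrac32\,6^{-j_0}\,\mathbb P(T>t)\ge c_0t^{-1/2}.\qquad∎$$
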